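# Understanding Scaling Laws via the Confusion Spectrum: Overlapping Knowledge, Heaps' Law and Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanations of scaling laws based on Zipf's law count the distinct pieces of knowledge in a corpus. This presumes that each sentence shows which piece it came from. In the Syntax-Knowledge model of Pan, Wang, Liao and Li, however, knowledge clusters are latent and may overlap. We ask what should be counted then. The answer is the eigenvalues of the *confusion matrix*, the joint law of a sentence's true cluster and a cluster drawn from its posterior. For every Pitman–Yor mixture, the Bayesian redundancy of $N$ sentences equals a soft count of the eigenvalues above $1/N$, up to a logarithmic additive term and a factor equal to the description length of one cluster. No separation, identifiability or bounded likelihood ratio is assumed. It follows that the data scaling law, the model scaling law and the spectrum are power laws together or not at all. For clusters with many attributes, we find the exact exponential corpus size at which the Zipf exponent stops governing the loss. For strongly overlapping clusters, we give a formula for the exponent that replaces it.

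## 1 Introduction

The loss of a large language model falls as a power of its data size and of its model size. A common explanation begins with Zipf's law. If the $i$-th piece of knowledge has frequency $i^{-1/\alpha}$, then $N$ sentences contain about $N^\alpha$ distinct pieces, which is Heaps' law. A compressor pays for each piece once, so its redundancy per sentence is about $N^{\alpha-1}$.

Pan et al. (2025) place this explanation in a Bayesian coding framework. Their Syntax-Knowledge model draws knowledge from a Pitman–Yor mixture of parametric clusters, and they prove an upper bound of $\widetilde O(N^{\alpha-1})$. Their lower bounds and their model scaling law use an additional assumption: different clusters answer disjoint sets of questions. The mixture model itself has no such property, and real text does not either. A sentence about a chemist born in Ohio fits many people. This leads to our question.

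> *When a sentence does not reveal its knowledge cluster, what takes the place of Heaps' law?*

We answer it for every family of clusters. Our contributions are as follows.

1. **Heaps' Law for Overlapping Knowledge.** Section 3 defines an effective vocabulary size $D(N)$ from the confusion spectrum. For disjoint clusters it is, up to constants, the number of distinct clusters seen.

2. **Data Scaling Law.** The cumulative redundancy lies between constant multiples of $D(N)-1$ and $h_N(D(N)+\log N)$, where $h_N$ is the description length of one cluster (Theorem 5.1). The constants do not depend on the cluster family. The theorem also covers arbitrary frequency profiles, including uniform ones.

3. **Model Scaling Law.** The same function governs the loss under joint constraints on data and capacity. A power law in either resource is equivalent to a power law in the spectrum (Theorem 5.2 and Corollary 5.3).

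4. **Knowledge Acquisition.** What can be learned about a cluster is bounded by its ridge leverage score. Clusters seen polynomially often can remain unlearned even with unlimited capacity (Theorem 5.4).

5. **Explicit Exponents.** We locate the point at which the law $N^{\alpha-1}$ breaks for product families (Theorem 5.5). We also compute $D(N)$ for every family with bounded likelihood ratios (Theorem 5.6).

## 2 Background

A knowledge model is a random measure $G=\sum_i p_i\delta_{\phi_i}$. Cluster $i$ has density $f_i=f_{\phi_i}$ with respect to a $\sigma$-finite measure $\mu$. Given $G$, the sentences $X_1,X_2,\dots$ are i.i.d. with density $P=\sum_i p_if_i$. All spaces are standard Borel, and logarithms are natural.

We identify a sentence with its knowledge element. In the full Syntax-Knowledge model, the parametric syntax component adds only $O(\log N)$ to the cumulative redundancy (Pan et al., 2025).

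**Redundancy.** The optimal Bayesian redundancy and the optimal test redundancy are
$$I_N=\mathbb I(G;X_{1:N})=\inf_Q\mathbb E\,D_{\mathsf{KL}}(P^{\otimes N}\|Q),\qquad R_N=\inf_{Q}\mathbb E\,D_{\mathsf{KL}}\big(P\,\|\,Q(\cdot\mid X_{1:N})\big).$$
The posterior mean of $P$ attains $R_N$. Since $R_n$ is nonincreasing and $I_N=\sum_{n<N}R_n$, we have $NR_N\le I_N$.

**Two Standard Inequalities.** For any law $Q_Y$ depending only on $Y$,
$$\mathbb I(Z;X\mid Y)\le \mathbb E\,D_{\mathsf{KL}}(P_{X\mid Z,Y}\|Q_Y).\tag{1}$$
The squared Hellinger distance $d_{\mathsf H}^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ is jointly convex, subadditive over products, and at most $2$. It satisfies (Birgé and Massart, 1998, Lemma 5)
$$d_{\mathsf H}^2(P,Q)\le D_{\mathsf{KL}}(P\|Q)\le\big(2+\log\|P/Q\|_\infty\big)\,d_{\mathsf H}^2(P,Q).\tag{2}$$

**Soft Rank and Leverage.** Let $B$ be a positive semidefinite trace-class operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its *soft rank* and, when $B$ is a matrix, its *ridge leverage scores* are
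$$\operatorname{rk}(B)=\sum_j\min\{1,\lambda_j(B)\},\qquad \ell_i(B)=[B(1+B)^{-1}]_{ii}.$$

## 3 The Confusion Spectrum and Heaps' Law

Given $G$, the probability that sentence $x$ came from cluster $i$ is $r_i(x)=p_if_i(x)/P(x)$.

**Definition 3.1 (Confusion matrix and effective vocabulary).** Set
$$\Sigma_{ij}=\int r_ir_j\,P\,d\mu=\int\frac{p_if_i\;p_jf_j}{P}\,d\mu,\qquad D(N)=\mathbb E\operatorname{rk}(N\Sigma).$$

Thus $\Sigma_{ij}$ is the probability that a sentence comes from cluster $i$ and a posterior draw attributes it to cluster $j$. Row $i$ sums to $p_i$. Jensen's inequality gives $0\preceq\Sigma\preceq\operatorname{diag}(p)$, so the $j$-th eigenvalue is at most the $j$-th largest frequency. For disjoint clusters, $\Sigma=\operatorname{diag}(p)$.

The effective vocabulary can be measured on a softly labelled corpus. Let $\widehat K$ be the $N\times N$ matrix with entries $\widehat K_{st}=\sum_i r_i(X_s)r_i(X_t)$.

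**Proposition 3.2.** *We have $\frac14D(N)\le\mathbb E\operatorname{rk}(\widehat K)\le D(N)$.*

For disjoint clusters, $\widehat K$ consists of all-ones blocks, and its soft rank is exactly the number of distinct clusters in the corpus. In this sense the growth of $D(N)$ is Heaps' law.

Partial information about $D(N)$ comes from the *recognition rate* $s_i=\Sigma_{ii}/p_i$, the probability that a sentence from cluster $i$ is attributed correctly.

**Proposition 3.3.** *For every mixture,*
$$\tfrac12\sum_i s_i^2\min\{1,Np_i\}\le\operatorname{rk}(N\Sigma)\le\sum_i\min\{1,Np_is_i\}.$$

## 4 Data Generation Models

We consider two priors on $G$.

**Pitman–Yor Prior:** As in Pan et al. (2025), $G\sim\mathsf{PYP}(\alpha,\beta,\pi)$, with $0<\alpha<1$ and $\beta>-\alpha$. The $\phi_i$ are i.i.d. with law $\pi$ and independent of the weights.

**Profile Prior:** Fix any finite or infinite probability vector $a$ with positive entries. Fix also a density $\rho$ that vanishes outside $[\frac12,2]$ and whose square root is Lipschitz on $\mathbb R$. Draw $u_i$ i.i.d. from $\rho$ and set
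$$p_i=\frac{a_iu_i}{\sum_j a_ju_j}.$$
The $\phi_i\sim\pi_i$ are independent of each other and of $u$, and their laws may differ. This prior describes frequencies known up to a constant factor. The *Zipf profile* is $a_i\propto i^{-1/\alpha}$.

The upper bounds need a single cluster to have finite description length.

**Assumption 4.1.** For every $N$ there is $M_N<\infty$ with the following property. For each $i$ there are densities $\tilde f_{i,1},\dots,\tilde f_{i,M_N}$ such that $\min_z D_{\mathsf{KL}}(f_{\phi_i}\|\tilde f_{i,z})\le1/N$ almost surely. We write
$$h_N=1+\log(NM_N).$$

Pan et al. take $\phi$ in the unit ball of $\mathbb R^d$ and assume $D_{\mathsf{KL}}(f_\phi\|f_{\phi'})\le L\|\phi-\phi'\|^2$. Then $M_N\le(1+2\sqrt{LN})^d$, so $h_N$ is logarithmic in $N$.

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $(\alpha,\beta)$ for the first prior and only on $\rho$ for the second. In statements about the Zipf profile they may also depend on $\alpha$.

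## 5 Explaining Scaling Laws

All proofs are in Appendix A.

### 5.1 Data Scaling Law

**Theorem 5.1.** *Under either prior and Assumption 4.1, for every $N\ge2$,*
$$c\,\big(D(N)-1\big)\;\le\; NR_N\;\le\; I_N\;\le\; c'\,h_N\big(D(N)+\log N\big).$$
*The constants $c,c'>0$ depend only on $(\alpha,\beta)$, or only on $\rho$. The lower bound does not need Assumption 4.1, and it holds even for a learner who is told every $\phi_i$. For the profile prior, $\log N$ can be replaced by $1$.*

For the Pitman–Yor prior, $\Sigma\preceq\operatorname{diag}(p)$ gives $D(N)\lesssim N^\alpha$. The upper bound of Pan et al. therefore corresponds to replacing the spectrum by the frequencies.

Both ends of the theorem are attained. Take the Zipf profile with disjoint clusters, so that $D(N)\asymp N^\alpha$.

- If the $\phi_i$ are deterministic, Lemma A.3 gives $I_N\lesssim D(N)$.
- If cluster $i$ always emits its label together with one fixed answer, drawn uniformly from $M\ge N$ values, then each cluster seen reveals $\log M$ nats. Hence $I_N\gtrsim h_ND(N)$.

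The matrix $\Sigma$ describes only infinitesimal changes in the frequencies, yet it also controls the cost of learning what the clusters contain. The reason is that deleting a cluster of small leverage can be disguised by slightly adjusting the frequencies of the others (Lemma A.4). A corpus that cannot show whether a cluster is present cannot show its content.

### 5.2 Model Scaling Law

Following Pan et al., we measure capacity by mutual information. Let $\mathsf{Red}(N,C)$ be the infimum of $\mathbb E\,D_{\mathsf{KL}}(P\|Q)$ over random densities $Q$ that are computed from $X_{1:N}$, possibly with independent randomness, and satisfy $\mathbb I(G;Q)\le C$. For $N=\infty$, we allow $Q$ to be computed from $G$.

**Theorem 5.2.** *Let $L_n$ and $U_n$ be the lower and upper bounds of Theorem 5.1 at sample size $n\ge2$.*

1. *If $N\ge n$ and $C\ge U_n$, then $\mathsf{Red}(N,C)\le U_n/n$.*
2. *If $N\le n$ or $C\le L_n/2$, then $\mathsf{Red}(N,C)\ge L_n/(2n)$.*

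**Corollary 5.3.** *Suppose $h_N=N^{o(1)}$, and let $0<\gamma<1$. The following are equivalent.*

- *(a) Spectral Zipf law: $\mathbb E\,\#\{j:\lambda_j(\Sigma)>t\}=t^{-\gamma+o(1)}$ as $t\to0$.*
- *(b) Heaps' law: $D(N)=N^{\gamma+o(1)}$.*
- *(c) Data scaling law: $R_N=N^{\gamma-1+o(1)}$.*
- *(d) Model scaling law: $\mathsf{Red}(\infty,C)=C^{1-1/\gamma+o(1)}$.*

*When they hold, as $N,C\to\infty$,*
$$\mathsf{Red}(N,C)=\big(N^{\gamma-1}+C^{1-1/\gamma}\big)^{1+o(1)}.$$

Pan et al. (2025, Appendix B.1) suggest that, for well-separated components, a power law in the loss reveals a power law in the mixture weights. In general it reveals a power law in the spectrum. Example 5.7 shows how far apart the two can be.

### 5.3 Knowledge Acquisition

Write $\phi_{-i}$ for all cluster parameters other than $\phi_i$.

**Theorem 5.4.** *Under the profile prior and Assumption 4.1, for every $i$ and $N$,*
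$$\mathbb I(\phi_i;X_{1:N}\mid\phi_{-i})\lesssim h_N\,\mathbb E\,\ell_i(N\Sigma)+a_i.$$
*In particular, these quantities sum to $O(h_ND(N)+1)$.*

Consider the Zipf profile with $h_N=N^{o(1)}$ and $D(N)=N^{\gamma+o(1)}$, and let $\gamma<\gamma'<\alpha$. Each of the first $N^{\gamma'}$ clusters produces $\Omega(N^{1-\gamma'/\alpha})$ sentences in expectation. Even so, the average information about these clusters tends to zero, including for a learner who knows all the other clusters. Pan et al. explain the failure to learn repeatedly seen knowledge by limited capacity. Overlap is a second cause, and extra capacity does not remove it.

### 5.4 Computing the Exponent

**Clusters with Many Attributes:** Let $\phi$ consist of $d$ i.i.d. attributes with law $\nu$. A sentence reports each attribute independently through a channel $W$, which may corrupt or omit it. Both alphabets are finite and fixed. For $\theta\sim\nu$ and $y\sim W(\cdot\mid\theta)$, define
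$$\iota=\log\frac{W(y\mid\theta)}{\big(\sum_{\theta'}\nu(\theta')W(y\mid\theta')^\alpha\big)^{1/\alpha}},\qquad t_*=\mathbb E\,\iota\;\ge\;\mathbb I(\theta;y).$$

**Theorem 5.5.** *Take the Pitman–Yor prior, let $N=\lceil e^{td}\rceil$ with $t>0$ fixed, and let $d\to\infty$.*

1. *If $t<t_*$, then $R_N=N^{\alpha-1+o(1)}$.*
2. *If $t>t_*$, then $R_N\le N^{\alpha-1-\delta}$ for some $\delta>0$ and all large $d$.*

So the exponent of Pan et al. is exact until $N\approx e^{t_*d}$, and beyond that point the loss is polynomially smaller. For instance, suppose the attributes are fair bits, each stated correctly with probability $\varepsilon$ and omitted otherwise. The break then occurs at $N^\alpha\approx2^{\varepsilon d}$.

**Strongly Overlapping Clusters:** Now let the $\phi_i$ be i.i.d. with law $\pi$. Suppose that $\Lambda^{-1}f_0\le f_\phi\le\Lambda f_0$ for one density $f_0$, as happens for softmax models with bounded logits. We measure distances in $L^2(\mu/f_0)$, and $V$ ranges over its finite-dimensional subspaces.

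**Theorem 5.6.** *For the Pitman–Yor prior or the Zipf profile, with constants that also depend on $\Lambda$,*
$$1+D(N)\asymp1+\inf_V\Big\{\dim V+N^{\alpha/2}\,\mathbb E_{\phi\sim\pi}\operatorname{dist}(f_\phi,V)^\alpha\Big\}.$$

**Example 5.7.** Let $\phi$ be uniform on the circle and $f_\phi(x)=\kappa(x-\phi)$. Assume that $\kappa$ is bounded above and away from zero, and that $|\hat\kappa(j)|^2\asymp|j|^{-b}$ for $j\ne0$, where $b>1$. Then $h_N=O(\log N)$, and the following hold with constants that also depend on $\kappa$.

1. For the Pitman–Yor prior or the Zipf profile,
$$1+D(N)\asymp N^\gamma,\qquad \frac1\gamma=\frac2\alpha+b-1.$$
The frequencies and the smoothness of the clusters both enter the exponent.
2. For the uniform profile on $m$ clusters,
$$1+D(N)\asymp\min\{m,\,1+(N/m)^{1/b}\}.$$
Up to logarithms, the loss follows a power law throughout $m\ll N\le m^{1+b}$, although all frequencies have the same order.

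## 6 Discussions and Related Work

**Zipf's Law and Scaling Laws:** In Hutter (2021), Michaud et al. (2023) and the lower bounds of Pan et al. (2025), each example identifies the piece of knowledge it concerns. Dębowski (2025) derives scaling laws from Zipf's law through Heaps' law. His step from Heaps' law to entropy growth also requires a readable label, and he poses weakening that requirement as an open problem. Theorem 5.1 removes it for the mixture sources studied here. Spectral explanations for regression (Maloney et al., 2022; Bahri et al., 2024) start from a feature covariance. Our spectrum comes from the source alone, and it reduces to the list of frequencies when clusters are disjoint.

**Bayesian Redundancy:** Clarke and Barron (1990) give the Fisher-determinant asymptotics of regular models in fixed dimension. Haussler and Opper (1997) bound redundancy in general through Laplace transforms of distances under the prior, which must then be estimated for each model. Seeger et al. (2008) give log-determinant upper bounds for Gaussian process priors. The passage from redundancy to capacity in Theorem 5.2 is the rate–distortion argument of Jeon and Van Roy (2024).

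**Overlap in Mixtures:** The closest work is Mattingly et al. (2026), on cryo-electron microscopy. For finitely many known components, they express the Fisher information of the weights through the $r_i$ and show that overlap shrinks its eigenvalues. They then use a Gaussian approximation to write the mutual information as a log-determinant. Our bounds are non-asymptotic and two-sided, and they allow infinitely many unknown components. For equal weights, $\Sigma$ is a multiple of the matrix that Han and Niles-Weed (2024) use to study permutation mixtures.

**Techniques:** Ridge leverage scores come from kernel approximation (Alaoui and Mahoney, 2015). Proposition 3.2 adapts Lemma 2 of Mourtada and Rosasco (2022), and our lower bound uses the van Trees method (Gill and Levit, 1995). The main new steps are Lemma A.4 and the decomposition of the Pitman–Yor prior into profile priors.

## 7 Concluding Remarks

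When knowledge clusters overlap, the eigenvalues of the confusion matrix play the role that frequencies play for disjoint clusters. Our results concern optimal predictors, and they determine exponents when one cluster has description length $N^{o(1)}$. Several directions remain.

1. Theorem 5.5 locates the break but does not give the exact exponent beyond it.
2. Proposition 3.2 suggests an experiment, which we have not run: compare the soft rank of a softly clustered corpus with the loss curves of models trained on it.
3. Cluster contents are independent in both priors. Relational knowledge would require dependent contents.

## References

- A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- Y. Bahri, E. Dyer, J. Kaplan, J. Lee and U. Sharma. Explaining neural scaling laws. *PNAS*, 2024.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
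- B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 1990.
- Ł. Dębowski. From Zipf's law to neural scaling through Heaps' law and Hilberg's hypothesis. arXiv:2512.13491, 2025.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- H. J. Jeon and B. Van Roy. Information-theoretic foundations for machine learning. arXiv preprint, 2024.
- A. Maloney, D. Roberts and J. Sully. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.
- H. Mattingly, L. Evans and P. Cossio. Measurement-limited learning of conformational heterogeneity in cryo-electron microscopy. arXiv:2606.14449, 2026.
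- E. Michaud, Z. Liu, U. Girit and M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.
- J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
- Z. Pan, S. Wang, P. Liao and J. Li. Understanding LLM behaviors via compression: data generation, knowledge acquisition and scaling laws. arXiv:2504.09597, 2025.
- J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 1997.
- M. Seeger, S. Kakade and D. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inf. Theory*, 2008.

## Appendix A: Omitted Proofs

We abbreviate $X=X_{1:N}$.

### A.1 Properties of the Soft Rank

Ky Fan's principle and the bounds $\frac12\min\{1,x\}\le\frac x{1+x}\le\min\{1,x\}$ give
$$\operatorname{rk}(B)=\min_V\{\dim V+\operatorname{tr}(\Pi_{V^\perp}B)\},\qquad \tfrac12\operatorname{rk}(B)\le\operatorname{tr}B(1+B)^{-1}\le\operatorname{rk}(B).\tag{3}$$
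In particular, $\operatorname{rk}$ is monotone and concave.

An operator $S=\sum_i g_i\otimes g_i$ has the same nonzero eigenvalues as the Gram matrix of the $g_i$. With $S_{-i}=S-g_i\otimes g_i$, the Sherman–Morrison formula gives
$$\operatorname{tr}S(1+S)^{-1}=\sum_i\frac{y_i}{1+y_i},\qquad y_i=\langle g_i,(1+S_{-i})^{-1}g_i\rangle.\tag{4}$$

Finally, the minimum of $v^\top(1+B)v$ subject to $v_i=1$ is $1/[(1+B)^{-1}]_{ii}$. Hence
$$\ell_i(B)=\frac{q_i(B)}{1+q_i(B)},\qquad q_i(B)=\inf_{v_i=1}\Big\{v^\top Bv+\sum_{j\ne i}v_j^2\Big\}\le B_{ii}.\tag{5}$$
The infimum may be restricted to finitely supported $v$.

*Proof of Proposition 3.2.* Condition on the mixture and put $S=\sum_t r(X_t)\otimes r(X_t)$. Then $\operatorname{rk}(S)=\operatorname{rk}(\widehat K)$ and $\mathbb ES=N\Sigma$, so concavity gives the upper bound.

In (4) we have $y_t\le|r(X_t)|^2\le1$. Independence and operator convexity of the inverse give $\mathbb Ey_t\ge\operatorname{tr}\Sigma(1+N\Sigma)^{-1}$. Therefore
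$$\mathbb E\operatorname{rk}(S)\ge\tfrac12\sum_t\mathbb Ey_t\ge\tfrac14\operatorname{rk}(N\Sigma).\qquad\blacksquare$$

*Proof of Proposition 3.3.* Put $B=N\Sigma$. For the upper bound, let $V$ in (3) be spanned by the coordinates with $B_{ii}>1$.

For the lower bound, apply Cauchy–Schwarz to the spectral measure of $B$ at the $i$-th coordinate vector. This gives $B_{ii}^2\le\ell_i(B)\,(B_{ii}+(B^2)_{ii})$. Row $i$ of $B$ is nonnegative with sum $Np_i$, so
$$\ell_i(B)\ge\frac{(Np_is_i)^2}{Np_i+(Np_i)^2}\ge\tfrac12s_i^2\min\{1,Np_i\}.$$
Sum over $i$ and use (3). ∎

### A.2 The Profile Prior

Let $J=4\int((\sqrt\rho)')^2<\infty$ be the Fisher information of $\rho$. Fix $\phi=(\phi_i)$. For a bounded real sequence $v$, define
$$F_v=\sum_i v_ia_if_i,\qquad T_v=\sum_i v_ia_i,\qquad P_v=\frac{(F_v)_+}{\int(F_v)_+}.$$
If the last denominator vanishes, $P_v$ is a fixed default density.

Let $F=\sum_i a_if_i$, and let $\|\cdot\|$ be the norm of $L^2(\mu/F)$ on $\{F>0\}$. Let $A$ be the Gram matrix of the vectors $a_if_i$ in this space. It is the confusion matrix for the weights $a$, so $A\preceq\operatorname{diag}(a)$.

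Call $u$ *admissible* if all its entries lie in $[\frac12,2]$. In that case $P_u=F_u/T_u$ and $F/4\le P_u\le4F$.

**Lemma A.1.** *Let $u$ be admissible, and let $\Sigma$ be the confusion matrix for the weights $p_i=a_iu_i/T_u$.*

1. *The eigenvalues $\lambda_j(\Sigma)$ and $\lambda_j(A)$ agree within a factor $64$. So do $\ell_i(N\Sigma)$ and $\ell_i(NA)$.*
2. *For every bounded $v$, $d_{\mathsf H}^2(P_u,P_v)\le16\|F_u-F_v\|^2$. If $v$ is admissible, then $D_{\mathsf{KL}}(P_u\|P_v)\le80\|F_u-F_v\|^2$.*

*Proof.* Let $\Delta=\operatorname{diag}(u_i/T_u)$. Its diagonal entries and their ratios lie in $[\frac14,4]$, and
$$\tfrac14\Delta A\Delta\preceq\Sigma\preceq4\Delta A\Delta.$$
The min–max principle gives the eigenvalue claim. Substituting $v'=\Delta v/\Delta_{ii}$ in (5) gives the claim for $q_i$, and hence for $\ell_i$.

For part 2, use the Hilbert space inequality $\big|\frac x{|x|}-\frac y{|y|}\big|\le\frac{2|x-y|}{|x|}$ with $x=\sqrt{F_u}$ and $y=\sqrt{(F_v)_+}$. If $y=0$, it remains true with any unit vector in place of $y/|y|$. We obtain
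$$d_{\mathsf H}^2(P_u,P_v)\le\frac4{T_u}\int\frac{(F_u-F_v)^2}{F_u}\le16\|F_u-F_v\|^2.$$
For admissible $v$, apply (2) with $P_u/P_v\le16$. ∎

**Lemma A.2 (Lower bound).** *For fixed and known $\phi$,*
$$NR_N\ge\frac1{64(J+4)}\sum_{j\ge2}\min\{1,N\lambda_j(A)\}.$$

*Proof.* Reveal $u_i$ for all $i>m$, which can only reduce the risk. The optimal predictor $\widehat P$ is a posterior mean, so $\widehat P\le4F$. By (2),
$$D_{\mathsf{KL}}(P_u\|\widehat P)\ge\int\frac{(P_u-\widehat P)^2}{\big(\sqrt{P_u}+\sqrt{\widehat P}\big)^2}\ge\frac1{16}\|P_u-\widehat P\|^2.$$

Let $A^{(m)}$ be the leading $m\times m$ block of $A$. Restrict its quadratic form to the hyperplane $\{v\in\mathbb R^m:T_v=0\}$. Let $v^1,v^2,\dots$ be orthonormal eigenvectors of the restriction, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$. Interlacing gives $\tau_j\ge\lambda_{j+1}(A^{(m)})$.

For $\tau_j>0$, the functions $e_j=F_{v^j}/\sqrt{\tau_j}$ are orthonormal. Let $\partial_j$ denote differentiation in $u$ along $v^j$. Because $T_{v^j}=0$,
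$$\partial_jP_u=F_{v^j}/T_u,\qquad\partial_j\langle P_u,e_j\rangle=\sqrt{\tau_j}/T_u\ge\sqrt{\tau_j}/2.$$

The score $\mathcal S_j=\partial_j\log\big(\prod_{i\le m}\rho(u_i)\prod_tP_u(X_t)\big)$ is a sum of orthogonal centred terms. Thus
$$\mathbb E\,\mathcal S_j^2=J+N\,\mathbb E\int\frac{F_{v^j}^2}{T_uF_u}\le J+4N\tau_j.$$
The density $\rho$ vanishes at both endpoints, and $P_u/F$ has bounded derivatives. Integration by parts in $u_1,\dots,u_m$ therefore gives
$$\mathbb E\big[\langle\widehat P-P_u,e_j\rangle\,\mathcal S_j\big]=\mathbb E\,\partial_j\langle P_u,e_j\rangle\ge\sqrt{\tau_j}/2.$$
By Cauchy–Schwarz and Bessel's inequality,
$$R_N\ge\frac1{64}\sum_j\frac{\tau_j}{J+4N\tau_j}.$$
Now let $m$ increase to the number of clusters. Then $\lambda_j(A^{(m)})\uparrow\lambda_j(A)$, and $\frac{x}{J+4x}\ge\frac{\min\{1,x\}}{J+4}$ finishes the proof. ∎

**Lemma A.3 (Cost of the frequencies).** *For fixed $\phi$,*
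$$\mathbb I(u;X)\lesssim\sum_j\log(1+N\lambda_j(A))\le(1+\log N)\operatorname{rk}(NA).$$

*Proof.* The random vector $F_u$ has covariance $\operatorname{Var}(u_1)\sum_i a_if_i\otimes a_if_i$, where $\operatorname{Var}(u_1)\le1$. Let $e_j$ be its orthonormal eigenvectors, and let $k=\#\{j:\lambda_j(A)>1/N\}$. For $j\le k$, let $Y_j$ equal $\langle F_u,e_j\rangle$ plus independent $\mathcal N(0,1/N)$ noise. The Gaussian channel bound gives
$$\mathbb I(u;Y)\le\tfrac12\sum_{j\le k}\log(1+N\lambda_j(A)).$$

The sequence $\hat u=\mathbb E[u\mid Y]$ is admissible, and $F_{\hat u}=\mathbb E[F_u\mid Y]$. Compare this conditional mean with the estimator that uses $Y_j$ for $j\le k$ and the prior mean in all other directions. We get
$$\mathbb E\|F_u-F_{\hat u}\|^2\le\frac kN+\sum_{j>k}\lambda_j(A)=\frac{\operatorname{rk}(NA)}N.$$
By (1) and Lemma A.1,
$$\mathbb I(u;X)\le\mathbb I(u;Y)+N\,\mathbb E\,D_{\mathsf{KL}}(P_u\|P_{\hat u})\le\mathbb I(u;Y)+80\operatorname{rk}(NA).$$
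This proves the first inequality. The second follows from $\lambda_j(A)\le1$. ∎

Let $Q_\phi=\mathbb E_uP_u^{\otimes N}$ be the law of the corpus given $\phi$. Let $u^0$ be $u$ with coordinate $i$ set to zero, and put $Q^{-i}=\mathbb E_uP_{u^0}^{\otimes N}$. The law $Q^{-i}$ does not depend on $\phi_i$.

**Lemma A.4 (Deleting a cluster).** *For every $\phi$ and $i$,*
$$d_{\mathsf H}^2(Q_\phi,Q^{-i})\le2(64+J)\,\ell_i(NA).$$

*Proof.* By convexity, it suffices to bound the distance conditionally on $u_i=s\in[\frac12,2]$. Take a finitely supported $v$ with $v_i=1$, and set $u'=u-sv$. Then $u'_i=0$.

Convexity, subadditivity and Lemma A.1 give
$$d_{\mathsf H}^2\big(\mathbb EP_u^{\otimes N},\mathbb EP_{u'}^{\otimes N}\big)\le16Ns^2\|F_v\|^2\le64\,Nv^\top Av.$$

The laws of $u'$ and $u^0$ are product measures that differ by a translation of size $s|v_j|$ in each coordinate $j\ne i$. Translating $\rho$ by $\delta$ costs at most $J\delta^2/4$ in $d_{\mathsf H}^2$. By data processing,
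$$d_{\mathsf H}^2\big(\mathbb EP_{u'}^{\otimes N},\mathbb EP_{u^0}^{\otimes N}\big)\le J\sum_{j\ne i}v_j^2.$$

Combine these bounds by the triangle inequality and Cauchy–Schwarz, and minimize over $v$. By (5),
$$d_{\mathsf H}^2(Q_\phi,Q^{-i})\le(64+J)\,q_i(NA).$$
The claim follows because $d_{\mathsf H}^2\le2$ and $\min\{1,q_i\}\le2\ell_i$. ∎

*Proof of Theorem 5.4.* Let $Z$ be the least index $z$ with $D_{\mathsf{KL}}(f_i\|\tilde f_{i,z})\le1/N$. Let $\widetilde P_u$ be $P_u$ with $f_i$ replaced by $\tilde f_{i,Z}$. Since $u$ is independent of $\phi$, inequality (1) and convexity give
$$\mathbb I(\phi_i;X\mid Z,\phi_{-i})\le\mathbb I(\phi_i;X\mid Z,\phi_{-i},u)\le N\,\mathbb E\,D_{\mathsf{KL}}(P_u\|\widetilde P_u)\le\mathbb Ep_i\le4a_i.\tag{6}$$

Now fix $\phi_{-i}$. Let $\omega_z=\mathbb P(Z=z)$, let $Q_z$ be the law of $X$ given $Z=z$, and let $\bar Q=\sum_z\omega_zQ_z$. Put $\eta_z=d_{\mathsf H}^2(Q_z,Q^{-i})$ and $\bar\eta=\sum_z\omega_z\eta_z$. Lemma A.4, convexity and (5) give
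$$\eta_z\lesssim\mathbb E[\ell_i(NA)\mid Z=z,\phi_{-i}]\le Na_i.$$
We also have $Q_z/\bar Q\le1/\omega_z$ and $d_{\mathsf H}^2(Q_z,\bar Q)\le2\eta_z+2\bar\eta$. By (2),
$$\sum_z\omega_zD_{\mathsf{KL}}(Q_z\|\bar Q)\le\sum_z\omega_z\Big(2+\log\frac1{\omega_z}\Big)(2\eta_z+2\bar\eta).$$

The terms with $\omega_z\ge(NM_N)^{-2}$ contribute at most $8h_N\bar\eta$. Since $\omega(2+\log\frac1\omega)\le2\sqrt\omega$, the remaining terms contribute at most $\frac8N\max_z\eta_z\lesssim a_i$. Averaging over $\phi_{-i}$ gives
$$\mathbb I(Z;X\mid\phi_{-i})\lesssim h_N\,\mathbb E\,\ell_i(NA)+a_i.$$
Add (6), and pass from $A$ to $\Sigma$ by Lemma A.1. The bound on the sum over $i$ follows from (3). ∎

*Proof of Theorem 5.1 for the profile prior.* Reveal $\phi$ and apply Lemmas A.1 and A.2:
$$NR_N\gtrsim\mathbb E\sum_{j\ge2}\min\{1,N\lambda_j(\Sigma)\}\ge D(N)-1.\tag{7}$$
By the chain rule and independence of the $\phi_i$,
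$$\mathbb I(\phi;X)=\sum_i\mathbb I(\phi_i;X\mid\phi_{<i})\le\sum_i\mathbb I(\phi_i;X\mid\phi_{-i}).$$
Theorem 5.4 and Lemmas A.1 and A.3 now give
$$I_N\le\mathbb I(\phi;X)+\mathbb I(u;X\mid\phi)\lesssim h_ND(N)+1.\qquad\blacksquare\tag{8}$$

### A.3 The Pitman–Yor Prior

We use the following representation (Pitman and Yor, 1997). Under $\mathbb P_0$, let $(w_i)$ be a Poisson process on $(0,\infty)$ with intensity $\alpha w^{-1-\alpha}dw$, carrying i.i.d. marks $\phi_i\sim\pi$. The sum $T=\sum_i w_i$ is positive stable, and $\mathbb E_0T^s<\infty$ for every real $s<\alpha$. Let $\mathbb P_\beta$ have density proportional to $T^{-\beta}$ with respect to $\mathbb P_0$. Under $\mathbb P_\beta$, the weights $p_i=w_i/T$ give $G\sim\mathsf{PYP}(\alpha,\beta,\pi)$.

A size-biased weight has law $\mathrm{Beta}(1-\alpha,\alpha+\beta)$. Integrating against this law gives, for $k\in\{1,2\}$ and all $t>0$,
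$$\mathbb E\sum_i\min\{1,tp_i^k\}\lesssim t^{\alpha/k}.\tag{9}$$
For the ranked weights, $i^{1/\alpha}p_{(i)}\to1/T$ almost surely. Hence there is $c_0>0$ with
$$\mathbb P\big(p_{(i)}\ge c_0i^{-1/\alpha}\text{ for all }i\big)\ge\tfrac12.\tag{10}$$
Both (9) and (10) also hold for the Zipf profile, where $p_i\asymp i^{-1/\alpha}$ surely.

*Proof of Theorem 5.1 for the Pitman–Yor prior.*

**Step 1: Decomposition into profile priors.** Let $\chi(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\chi(s)=0$ otherwise. Then $\sum_{k\in\mathbb Z}\chi(s-k)=1$. Independently assign each point $w_i$ a level $k_i$, equal to $k$ with probability $\chi(\log_2w_i-k)$. Put $u_i=2^{-k_i}w_i$, and order the points within each level uniformly at random.

By the marking theorem, the level counts $\mathbf n=(n_k)$ are independent Poisson variables under $\mathbb P_0$, with means $m_k\asymp2^{-\alpha k}$. Given $\mathbf n$, the $u_i$ are i.i.d. with density
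$$\rho(u)\propto u^{-1-\alpha}\chi(\log_2u),$$
which meets the conditions of Section 4. Setting $a_i=2^{k_i}/\sum_j2^{k_j}$, we have $p_i=a_iu_i/T_u$. So the conditional law under $\mathbb P_0$ is a profile prior.

Under $\mathbb P_\beta$, this conditional law acquires a density proportional to $T_u^{-\beta}$, which lies in $[4^{-|\beta|},4^{|\beta|}]$. The quantities $R_N$, $I_N$, $D(N)$ and the middle term of (7) are expectations of nonnegative functions, or infima of such expectations. Each therefore changes by a factor of at most $4^{|\beta|}$, and (7) and (8) hold conditionally on $\mathbf n$.

Revealing $\mathbf n$ proves the lower bound. For the upper bound we have $I_N\lesssim\mathbb I(\mathbf n;X)+h_ND(N)+1$. It remains to show that $\mathbb I(\mathbf n;X)\lesssim h_N+\log^2N$.

**Step 2: Cost of the profile.** Put $k_0=\lceil(\log_2N)/(1-\alpha)\rceil$ and $\mathbf n^+=(n_k)_{k\ge-k_0}$. Let $\Xi^+$ list the triples $(k_i,u_i,\phi_i)$ with $k_i\ge-k_0$, and let $\Xi^-$ list the others. By the chain rule,
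$$\mathbb I(\mathbf n;X)\le H(\mathbf n^+)+\mathbb I(\Xi^-;\Xi^+\mid\mathbf n^+)+\mathbb I(\Xi^-;X\mid\Xi^+).$$

*First term.* Choose an integer $q\geq 2$ with $T^{-\beta}\in L^{q/(q-1)}(\mathbb P_0)$. Hölder's inequality gives $\mathbb E_\beta n_k\lesssim m_k+m_k^{1/q}$. A nonnegative integer variable with mean $x$ has entropy at most
$$\log(1+x)+x\log(1+1/x)\le\min\{1+\log(1+x),\,2\sqrt x\}.$$
Summing over $k\ge-k_0$ gives $H(\mathbf n^+)\lesssim k_0^2\lesssim\log^2N$.

*Second term.* With $\mathbf n^+$ and $\Xi^-$ fixed, $T$ varies by a factor of at most $4$. The conditional law of $\Xi^+$ thus has density at most $4^{|\beta|}$ with respect to its $\mathbb P_0$-law given $\mathbf n^+$. By (1), this term is at most $|\beta|\log4$.

*Third term.* Write $P=(1-\epsilon)P^++\epsilon P^-$, where $P^\pm$ is the normalized mixture over $\Xi^\pm$. Since the $\phi_i$ have a common law, one family $\tilde f_z$ in Assumption 4.1 serves all clusters. Let $\bar f$ be its average, and take $P^+=\bar f$ if $\Xi^+$ is empty. Convexity gives $D_{\mathsf{KL}}(P^-\|\bar f)\le1+\log M_N$. By the log-sum inequality,
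$$D_{\mathsf{KL}}\Big(P\,\Big\|\,\big(1-\tfrac1N\big)P^++\tfrac1N\bar f\Big)\le\frac2N+\epsilon h_N.$$
By (1), the third term is at most $2+Nh_N\,\mathbb E_\beta\epsilon$.

Every point of $\Xi^-$ has $w_i\le\delta:=2^{-k_0}$. Under $\mathbb P_0$, the sum $T^-=\sum_{w_i\le\delta}w_i$ has mean $O(\delta^{1-\alpha})$ and variance $O(\delta^{2-\alpha})$. Since $1+\beta>0$, Cauchy–Schwarz gives
$$\mathbb E_\beta\epsilon\lesssim\mathbb E_0[T^-\,T^{-1-\beta}]\lesssim\delta^{1-\alpha}\le1/N.$$
So the third term is $O(h_N)$. ∎

### A.4 Proofs of Section 5.2

*Proof of Theorem 5.2.* The posterior mean of $P$ after $n$ sentences uses capacity at most $I_n$. Thus
$$\mathsf{Red}(N,I_n)\le R_n\le I_n/n\qquad(N\ge n),\tag{11}$$
which proves part 1.

If $N\le n$, then $\mathsf{Red}(N,C)\ge R_n\geq L_n/n$. For the capacity bound, take any allowed $Q$ and a fresh sample $X'_{1:n}$. By (1),
$$I_n\le\mathbb I(G;Q)+\mathbb I(G;X'_{1:n}\mid Q)\le C+n\,\mathbb E\,D_{\mathsf{KL}}(P\|Q).$$
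Hence
$$I_n\le C+n\,\mathsf{Red}(N,C),\tag{12}$$
which completes part 2. ∎

*Proof of Corollary 5.3.* Theorem 5.1 shows that (b), (c) and $I_N=N^{\gamma+o(1)}$ are equivalent.

Let $\mathcal N(t)$ be the expectation in (a). Then $D(N)=N\int_0^{1/N}\mathcal N(t)\,dt$, so (a) implies (b). Conversely, (b) gives $\int_0^s\mathcal N=s^{1-\gamma+o(1)}$. Monotonicity yields $\mathcal N(s)\le s^{-\gamma+o(1)}$. It also yields, for each $\varepsilon>0$,
$$s\,\mathcal N(s^{1+\varepsilon})\ge\int_{s^{1+\varepsilon}}^s\mathcal N=s^{1-\gamma+o(1)}.$$
Letting $\varepsilon\to0$ proves (a).

Given (b), apply Theorem 5.2 with $n=\lceil\min\{N,C^{1/\gamma}\}^{1\pm\varepsilon}\rceil$ and let $\varepsilon\to0$. This proves the joint law and (d).

Given (d), inequality (12) with $C=n^\gamma$ gives $I_n\le n^{\gamma+o(1)}$. Inequality (11) first forces $I_n\to\infty$, and then gives $I_n^{1-1/\gamma+o(1)}\le I_n/n$. Hence $I_n=n^{\gamma+o(1)}$. ∎

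### A.5 Proofs of Section 5.4

*Proof of Theorem 5.5.* There are $e^{O(d)}$ possible clusters, so $h_N=O(d)=N^{o(1)}$. By Theorem 5.1, it suffices to estimate $D(N)$. Constants in this proof may depend on $t$, $\nu$ and $W$.

Under $\mathbb P_0$ and for fixed $x$, the sum $\sum_jw_jf_j(x)$ has the law of $(\mathbb E_\phi f_\phi(x)^\alpha)^{1/\alpha}\,T$, as their Laplace transforms agree. An extra point inserted at $w$ with an independent mark therefore has expected recognition rate
$$\sigma(w)=\mathbb E\,\frac{we^Z}{we^Z+T}.$$
Here $Z$ is a sum of $d$ independent copies of $\iota$, independent of $T$. By Mecke's formula, expected sums over the points are obtained by integrating over such an inserted point.

*Case $t<t_*$.* The law of large numbers gives $\sigma(1/N)\to1$, and $\sigma$ is increasing. Hence
$$\mathbb E_0\sum_{w_i\ge1/N}(1-s_i)=o(N^\alpha).$$
The number of points in this sum is Poisson with mean $N^\alpha$. By Proposition 3.3 and $s^2\ge1-2(1-s)$,
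$$\operatorname{rk}(N\Sigma)\ge\tfrac14\min\{1,1/T\}\,N^\alpha$$
with $\mathbb P_0$-probability tending to one. The same holds under $\mathbb P_\beta$, whose density is a fixed integrable function of $T$. So $D(N)\gtrsim N^\alpha$, and (9) gives the reverse bound.

*Case $t>t_*$.* Choose $\eta\in(0,1)$ with $\log\mathbb Ee^{\eta\iota}<\eta t$. Since $\frac x{1+x}\le x^\eta$, we have $\sigma(w)\lesssim w^\eta(\mathbb Ee^{\eta\iota})^d$. Put $Y=\sum_i\min\{1,Nw_is_i\}$. Mecke's formula and Jensen's inequality give, for some $\delta_1>0$,
$$\mathbb E_0Y\le\int_0^\infty\min\{1,Nw\sigma(w)\}\,\alpha w^{-1-\alpha}dw\lesssim\big(N(\mathbb Ee^{\eta\iota})^d\big)^{\alpha/(1+\eta)}\le N^{\alpha-\delta_1}.$$

Also $Y\le\sum_i\min\{1,Nw_i\}$, and every cumulant of this Poisson sum is $O(N^\alpha)$. Thus $Y/N^\alpha$ is bounded in every $L^q(\mathbb P_0)$ with $q<\infty$. By interpolation, $\|Y\|_q\lesssim N^{\alpha-\delta_q}$ for some $\delta_q>0$. Proposition 3.3 and Hölder's inequality with large $q$ give
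$$D(N)\lesssim\mathbb E_0\big[T^{-\beta}(1+1/T)\,Y\big]\lesssim N^{\alpha-\delta_q}.\qquad\blacksquare$$

*Proof of Theorem 5.6.* We first show that, for any fixed weights $p$,
$$\mathbb E[\operatorname{rk}(N\Sigma)\mid p]\asymp\inf_V\Big\{\dim V+\sum_i\mathbb E_\phi\min\{1,Np_i^2\operatorname{dist}(f_\phi,V)^2\}\Big\}.\tag{13}$$
Since $P/f_0\in[\Lambda^{-1},\Lambda]$, we may replace $N\Sigma$ by the operator $S=N\sum_ip_i^2f_i\otimes f_i$ on $L^2(\mu/f_0)$.

For the upper bound, enlarge $V$ by every $f_i$ with $Np_i^2\operatorname{dist}(f_i,V)^2>1$, and apply (3).

For the lower bound, let $S'$ be an independent copy of $S$. Let $V'$ be spanned by the eigenvectors of $S'$ with eigenvalue above $1$. Then
$$\mathbb E\dim V'\le\mathbb E\operatorname{rk}(S),\qquad(1+S')^{-1}\succeq\tfrac12\Pi_{V'^\perp}.$$
In (4), add a fresh copy of the $i$-th summand to $S_{-i}$. This decreases $y_i$, and it produces an operator that is distributed as $S'$ and independent of $f_i$. Therefore
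$$\mathbb E\operatorname{rk}(S)\ge\tfrac13\sum_i\mathbb E\min\{1,Np_i^2\operatorname{dist}(f_\phi,V')^2\},$$
with $\phi$ independent of $V'$. The infimum in (13) is thus at most $4\,\mathbb E\operatorname{rk}(S)$.

Now average (13) over $p$. Inequality (9) with $k=2$ gives the upper bound of the theorem. On the event in (10), for every $t\ge0$,
$$1+\sum_i\min\{1,tp_i^2\}\ge c_0^\alpha\,t^{\alpha/2},$$
which gives the lower bound. ∎

*Proof of Example 5.7.* Take $f_0=1$, and put $\eta=\min\{1,(b-1)/2\}$. Bounding KL divergence by $\chi^2$ divergence and using Parseval's identity,
$$D_{\mathsf{KL}}(f_\phi\|f_{\phi+\delta})\lesssim\sum_{j\ge1}j^{-b}\min\{1,j^2\delta^2\}\lesssim|\delta|^\eta.$$
So $h_N=O(\log N)$.

We claim that for every $k\ge1$, uniformly over concave nondecreasing $\psi$ with $\psi(0)=0$,
$$\inf_{\dim V\le k}\mathbb E\,\psi\big(\operatorname{dist}(f_\phi,V)^2\big)\asymp\psi(k^{1-b}).\tag{14}$$
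Trigonometric polynomials of degree at most $\lfloor(k-1)/2\rfloor$ give the upper bound.

For the lower bound, project $f_\phi$ and $V$ onto the frequencies $k<|j|\le2k$. Let $\xi$ be the squared distance between the projections, which is at most $\operatorname{dist}(f_\phi,V)^2$. The projection of $f_\phi$ has squared norm $O(k^{1-b})$, so $\xi\lesssim k^{1-b}$. Its second-moment operator has $2k$ eigenvalues of order $k^{-b}$, so Ky Fan's principle gives $\mathbb E\xi\gtrsim k^{1-b}$. Concavity of $\psi$ then proves (14).

With $\psi(x)=x^{\alpha/2}$, Theorem 5.6 gives
$$1+D(N)\asymp\min_{k\ge1}\big\{k+(Nk^{1-b})^{\alpha/2}\big\}\asymp N^{1/(2/\alpha+b-1)}.$$
For the uniform profile we have $p_i\asymp1/m$. With $\psi(x)=\min\{1,Nx/m^2\}$, equation (13) gives
$$1+D(N)\asymp\min_{k\ge1}\big\{k+\min\{m,Nk^{1-b}/m\}\big\}\asymp\min\{m,\,1+(N/m)^{1/b}\}.\qquad\blacksquare$$
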